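\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\large\bf A Direct Proof of the Greedy Bound in Balanced Binary Relay Trees\\
with Monotone Error Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary hypothesis testing with equal priors in a balanced binary
relay tree whose levels are grouped into AND--OR and OR--AND blocks. Zhang,
Chong, Pezeshki, Moran, and Howard stated that choosing the blocks greedily
achieves more than a fraction $1-e^{-1}$ of the best reduction in total error
probability. Their argument requires the reduction to be string-submodular.
We give a short direct proof, with the constant $0.65$, when both sensor error
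probabilities are at most $(3-\sqrt5)/2$. This condition is equivalent to
monotonicity of the reduction, so it includes every instance in which the
reduction is string-submodular. The original statement has no such condition,
and in that form it is false: we show that no positive constant works for all
sensors and heights.
\end{abstract}

\section{Introduction}

In distributed detection, sensors report short messages about an unknown
hypothesis, and the network combines them into one decision. The choice of
fusion rules has been studied for \emph{parallel networks} \cite{Tenney},
\emph{tandem networks} \cite{Tang}, and \emph{trees of bounded height}
\cite{Tay}.

For \emph{balanced binary relay trees}, Gubner \emph{et al.}\ \cite{Gubner}
proved that the error probabilities vanish when every node applies the
unit-threshold likelihood-ratio test (ULRT). Zhang \emph{et al.}\ \cite{Bounds}
found the rate. The main result of the subsequent paper
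\cite[Theorem~3]{Source} compares a greedy string $G_K$ of $K$ two-level
blocks with an optimal string $O$. It states that the error reduction $u$
satisfies
\begin{equation}\label{claim}
(1-e^{-1})\,u(O)<u(G_K)\le u(O).
\end{equation}

The route to \eqref{claim} in \cite{Source} is \emph{string-submodularity},
which carries the greedy analysis of Nemhauser \emph{et al.}\ \cite{Nem} from
sets to strings; see also \cite{Streeter,Curv}. It needs three properties of
$u$: monotonicity, diminishing returns along all strings, and the property
that putting a greedy string in front of $O$ does not lower its value. Their
verification is not included in \cite{Source}. We could not consult the later
accounts \cite{Thesis,Journal}; as we recall them, they follow the same route
for sufficiently small sensor errors.

We address two questions:
\begin{itemize}
\item[1)] Can \eqref{claim} be obtained directly from the error recursion?
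\item[2)] Does it hold for all sensors, as stated in \cite{Source}?
\end{itemize}
The answer to the second question is no, so the unrestricted statement cannot
be proved. Theorem~\ref{false} shows that it fails with every positive constant
in place of $1-e^{-1}$. The answer to the first is yes whenever $u$ is
monotone, which means that both sensor error probabilities are at most
$(3-\sqrt5)/2$ (Theorem~\ref{main} and Proposition~\ref{mono}). This covers
every instance to which the argument of \cite{Source} can apply, at every even
height, together with instances where diminishing returns fails.

The proof follows a single number, the sum $L$ of the two error probabilities.
No block reduces it by more than $L(1-L)$. The first greedy block is the best
first block, and under the above condition every later one reduces it by at
least $0.65\,L(1-L)$. It remains only to add up the reductions.

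We use some earlier ideas. Identity \eqref{id} and the bound $L^2$ that it
implies appear in the proof of \cite[Proposition~4]{Bounds}, where they serve
to find decay rates. Setting the first step aside and comparing the later
increments term by term is familiar from greedy-curvature bounds \cite{CC,Li}.
Amplification by AND--OR blocks around the fixed point $(3-\sqrt5)/2$ was used
by Valiant \cite{Valiant}. No result of these papers is assumed below.

\section{Problem Formulation}

The tree has height $2K$, where $K\ge1$, and the two hypotheses are equally
likely. The leaves are conditionally independent sensors with common error
probabilities $(\alpha_0,\beta_0)$. All nodes on a level combine their two
inputs by the same rule, AND or OR. With the labels of \cite{Source}, the two
rules act on the error pair by
\[
\mathcal A:(\alpha,\beta)\mapsto(2\alpha-\alpha^2,\ \beta^2),\qquad
\mathcal O:(\alpha,\beta)\mapsto(\alpha^2,\ 2\beta-\beta^2).
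\]
A \emph{state} is a pair with $\alpha,\beta>0$ and $\alpha+\beta<1$. As in
\cite{Source}, the initial pair is a state. Each rule applies one increasing
bijection of $[0,1]$ to both $\alpha$ and $1-\beta$, and so maps states to
states. For any state, write
\[
a=\min(\alpha,\beta),\qquad b=\max(\alpha,\beta),\qquad t=b-a,\qquad
L=a+b=t+2a.
\]
We call $t$ the \emph{gap} and $L$ the \emph{error}. The latter is twice the
total error probability.

A \emph{block} is an element of
$\mathcal Z=\{(\mathcal A,\mathcal O),(\mathcal O,\mathcal A)\}$. For a string
$\Pi$ of rules or blocks, $u(\Pi)$ is the initial error minus the error after
$\Pi$. A string $O$ is \emph{optimal} if it maximizes $u$ over $\mathcal Z^K$.
A string $G_K\in\mathcal Z^K$ is \emph{greedy} if each of its blocks minimizes
the resulting error, given the preceding blocks. Ties are broken arbitrarily.
The function $u$ is \emph{monotone} if appending a block to a string of blocks
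never decreases it.

The two blocks send $(\alpha,\beta)$ to $(P(\alpha),Q(\beta))$ and
$(Q(\alpha),P(\beta))$, respectively, where
\[
P(x)=x^2(2-x)^2,\qquad Q(x)=x^2(2-x^2)=1-P(1-x).
\]
Both polynomials increase on $[0,1]$, and
\begin{equation}\label{PQ}
P-Q=2x^2(1-x)^2,\qquad 2Q-P=x^3(4-3x),\qquad x-P=x(1-x)(1-3x+x^2).
\end{equation}
Put $c=(3-\sqrt5)/2=0.3819\ldots$, the smaller root of $1-3x+x^2$. Then
$Q(c)<0.271$, and
\begin{equation}\label{shrink}
Q(x)<P(x)\le x\qquad(0<x\le c).
\end{equation}

\section{Main Results}

\subsection{One Block}

Since $b(1-b)-a(1-a)=t(1-L)$, the function $P-Q$ is larger at $b$ than at $a$
unless $a=b$. A greedy block therefore produces the entries $P(a)$ and $Q(b)$.
Their sum is
\begin{equation}\label{id}
P(a)+Q(b)=L^2+(1-L)S,\qquad S=t\,(t+t^2)+2a\,(a+tb),
\end{equation}
as both sides expand to $4a^2-4a^3+a^4+2b^2-b^4$.

We use \eqref{id} in two ways. First, $S\ge0$, so every block leaves an error
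of at least $L^2$. Second, $S/L$ is a weighted average of $t+t^2$ and $a+tb$,
because $L=t+2a$.

\subsection{Performance of the Greedy Strategy}

The following lemma adds up the reductions.

\begin{Lemma}\label{sum}
Let $0\le y_1\le 2/3$ and $y_{k+1}=y_k^2$. Suppose that nonnegative numbers
$L_k$ satisfy $L_1\le y_1$ and $L_{k+1}\le0.35L_k+0.65L_k^2$ for $k\ge1$. Then
$y_1-L_K\ge0.65\,(y_1-y_K)$.
\end{Lemma}

\begin{proof}
The recursion is increasing in $L_k$, so we may assume that $L_1=y_1$ and that
equality holds at each step. Both sequences are then nonincreasing, and
$L_k\ge y_k$. For $k\ge2$,
\[
L_k+y_k\le L_2+y_2=0.35y_1+1.65y_1^2\le 29/30.
\]
Hence $L_k(1-L_k)-y_k(1-y_k)=(L_k-y_k)(1-L_k-y_k)\ge0$. This also holds for
$k=1$, where $L_1=y_1$. Now sum
\[
L_k-L_{k+1}=0.65\,L_k(1-L_k)\ge0.65\,(y_k-y_{k+1})
\]
over $1\le k<K$.
\end{proof}

\begin{Theorem}\label{main}
Let $0<\alpha_0,\beta_0\le c$. For every $K\ge1$ and every greedy string $G_K$,
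\[
0<(1-e^{-1})\,u(O)<0.65\,u(O)<u(G_K)\le u(O).
\]
\end{Theorem}

\begin{proof}
Let $L_k$ be the error after $k$ greedy blocks. Put $y_1=L_1$ and
$y_{k+1}=y_k^2$. Any first block leaves an error of at least $y_1$, so
\eqref{id} gives $u(O)\le L_0-y_K$.

By \eqref{shrink}, $y_1<L_0$ and all entries stay at most $c$. By \eqref{PQ},
$0\le P(a)\le P(b)\le2Q(b)$, so the entries $P(a)$ and $Q(b)$ differ by at most
$Q(b)$. Thus the state after each greedy block satisfies
\begin{equation}\label{region}
b\le c,\qquad a\le Q(c),\qquad t\le Q(c).
\end{equation}
Since $Q(c)<0.271$, every such state has
\[
L<2/3,\qquad t+t^2<0.35,\qquad a+tb\le(1-c)a+c^2<0.35.
\]
Therefore $S\le0.35L$, and \eqref{id} gives $L_{k+1}\le0.35L_k+0.65L_k^2$ for
$k\ge1$. By Lemma~\ref{sum},
\[
u(G_K)=(L_0-y_1)+(y_1-L_K)>0.65\,(L_0-y_K)\ge0.65\,u(O).
\]
This also shows that $u(G_K)>0$. Finally, $u(G_K)\le u(O)$ by definition, and
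$1-e^{-1}<0.65$.
\end{proof}

\emph{Remark}: For small sensor errors, even Lemma~\ref{sum} is unnecessary.
We have $P(a)+Q(b)\le4a^2+2b^2\le2L^2$ (compare \cite[Proposition~4]{Bounds}).
If $L_0\le1/3$ and $K\ge2$, this gives $L_K\le8L_0^4<L_0/e$, and \eqref{claim}
follows from $u(O)\le L_0$. For $K=1$, the greedy string is optimal and its
reduction is positive.

The proof of the greedy bound is now complete. The rest of the paper examines
its hypothesis and a second meaning of ``greedy.''

\subsection{The Condition on the Sensors}

Monotonicity is part of the definition of string-submodularity in
\cite{Source}. The next proposition therefore shows that Theorem~\ref{main}
applies whenever $u$ is string-submodular.

\begin{Proposition}\label{mono}
The function $u$ is monotone if and only if $\alpha_0,\beta_0\le c$.
\end{Proposition}

\begin{proof}
Sufficiency follows from \eqref{shrink}. Conversely, suppose by symmetry that
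$\alpha_0>c$. By \eqref{PQ}, $P(x)>x$ on $(c,1)$, so repeating
$(\mathcal A,\mathcal O)$ drives $\alpha$ to $1$. Since $\alpha_0+\beta_0<1$,
the reduction eventually becomes negative, whereas $u(\emptyset)=0$.
\end{proof}

\emph{Remark}: Theorem~\ref{main} also covers instances without diminishing
returns. From $(0.3,0.3)$, the block $(\mathcal O,\mathcal A)$ reduces the
error by $0.168$. Used after $(\mathcal A,\mathcal O)$, it reduces the error
by more than $0.2$.

Some condition on the sensors is needed. Take $K=1$ and
$(\alpha_0,\beta_0)=(0.1,0.8)$. The better block leaves the error
$P(0.1)+Q(0.8)=0.9065$. Hence $u(G_1)=u(O)=-0.0065$, which contradicts
\eqref{claim}.

One might try to repair the statement by requiring a positive reduction. One
might also replace $G_K$ by a \emph{ULRT strategy}, which minimizes the error
one level at a time and is identified with $G_K$ in \cite{Source}. Since
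$\mathcal A$ and $\mathcal O$ change the error by $\pm(\alpha-\beta)(1-L)$, a
ULRT level squares the larger entry and produces $2a-a^2$ and $b^2$. Neither
repair works.

\begin{Theorem}\label{false}
For every $\varepsilon>0$ there are an initial state and a height $2K$ such
that every ULRT strategy is a greedy string and
\[
0<u(G_K)<\varepsilon\,u(O).
\]
\end{Theorem}

\begin{proof}
Since $Q(7/16)<c<Q(1/2)$, there is $x\in(7/16,1/2)$ with $Q(x)=c$. Start at
$(x,1-x-\delta)$, fix $K$, and let $\delta\downarrow0$. A block applies the
same polynomial to $\alpha$ and $1-\beta$, so it multiplies $d=1-L$ by a
difference quotient of that polynomial. Initially $d=\delta$.

Consider $(\mathcal O,\mathcal A)$ followed by $K-1$ copies of
$(\mathcal A,\mathcal O)$. Because $P(c)=c$ and $P'(c)=4c$, this string shows
that
\begin{equation}\label{opt}
\liminf_{\delta\downarrow0}u(O)/\delta\ge Q'(x)(4c)^{K-1}-1,
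\qquad\text{where }Q'(x)>0.
\end{equation}

The greedy update of the sorted pair $(a,b)$ is continuous, so the greedy
trajectory converges to one on the line $a+b=1$. There $a=(1-t)/2$, and the
limiting multiplier of $d$ is
\[
\mu(t)=P'\big((1-t)/2\big)=(3+t-3t^2-t^3)/2.
\]
The next gap is $t^+=|g(t)|$, where $g(t)=2P((1-t)/2)-1$. We have $g(0)=1/8$
and $g'=-\mu$, and $3/2\le\mu\le37/24$ on $[0,1/8]$. On this interval,
therefore,
\[
t^+\le\max\Big\{\frac18-\frac{3t}{2},\ \frac{37t}{24}-\frac18\Big\}\le\frac18 .
\]
The initial gap $1-2x$ lies in the interval, and hence so do all later gaps.

To bound the product of the multipliers, we use the standard device of adding
a telescoping term:
\begin{equation}\label{tel}
\ln\frac{2\mu(t)}3+\frac{t^+-t}{7}\le\frac t3-t^2+\frac{t^+-t}{7}\le\frac1{56}.
\end{equation}
Indeed, the two terms of the maximum bound the middle expression by
$\frac1{56}-\frac t{42}-t^2$ and by $\frac{23t}{56}-t^2-\frac1{56}$,
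respectively. The latter increases on $[0,1/8]$ to the value $\frac1{56}$.
Summing \eqref{tel} over the $K$ blocks, and using $\mu\ge3/2$ for the lower
bound, we get
\[
0<(3/2)^K-1\le\lim_{\delta\downarrow0}u(G_K)/\delta\le(3/2)^Ke^{(K+1)/56}-1.
\]
Now $\frac32e^{1/56}<\frac32\cdot\frac{56}{55}<1.5273<4c$. Comparison with
\eqref{opt} gives the required inequalities if we first take $K$ large and
then $\delta$ small.

Finally, the limiting pairs lie in $[7/16,9/16]^2$, where $2a-a^2>1/2>b^2$.
For small $\delta$, the ULRT strategy thus uses different rules within each
pair of levels and produces $P(a)$ and $Q(b)$. It is therefore greedy.
\end{proof}

\subsection{Application to the ULRT Strategy}

A ULRT strategy need not be a string of blocks. From $(0.01,0.3)$, for example,
it starts with $(\mathcal A,\mathcal A)$. It nevertheless obeys the lower bound
of Theorem~\ref{main}. For arbitrary sensors, it attains the factor $1-e^{-1}$
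once the tree is tall enough.

\begin{Theorem}\label{ulrt}
Let $U$ be a ULRT strategy for height $2K$. Put $L_0=\alpha_0+\beta_0$ and
$d_0=1-L_0$.
\begin{itemize}
\item[i.] If $\alpha_0,\beta_0\le c$, then $u(U)>0.65\,u(O)$.
\item[ii.] For any initial state, if $(2^K-1)d_0^2\ge1$, then
$u(U)>(1-e^{-1})\,u(\pi)$ for every $\pi\in\{\mathcal A,\mathcal O\}^{2K}$.
\end{itemize}
\end{Theorem}

\begin{proof}
i. Two ULRT levels either form a greedy block or repeat a rule. In the second
case $2a-a^2\le b^2$, so both resulting entries are at most $2b^2-b^4=Q(b)$.
Their sum is at most $P(a)+Q(b)$, since the second rule minimizes the error.
In both cases, \eqref{region} holds afterwards and \eqref{id} is an upper bound
for the new error. The proof of Theorem~\ref{main} now applies with the same
$y_k$, taking $L_k$ to be the error after $2k$ ULRT levels.

ii. Write $d=1-L$, and let primes denote successive ULRT levels. The recursion
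gives
\[
d'=d(1+t),\qquad 2t'=\big|(1+t)^2+d^2-2\big|.
\]
Hence
\[
2-d^2\le(1+t)^2+2t'\le(1+t)^2(1+t')^2=(d''/d)^2,
\]
that is, $1-(d'')^2\le(1-d^2)^2$. Since $1-d^2=L(2-L)$, the final error $\ell$
satisfies
\[
\ell(2-\ell)\le L_0(2-L_0)(1-d_0^2)^{2^K-1}<e^{-1}L_0(2-L_0).
\]
As $\ell\le L_0$, it follows that $\ell<L_0/e$. No strategy reduces the error
by more than $L_0$.
\end{proof}

\section{Concluding Remarks}

Whenever the error reduction is monotone, the greedy bound follows from one
polynomial identity and one telescoping sum. Without a condition on the sensors
or the height, no constant-factor bound holds, for either the greedy string or
the ULRT strategy.

The threshold $(3-\sqrt5)/2$ is exact for monotonicity. We do not claim that it
is necessary for \eqref{claim}, or that $0.65$ is the best constant. The exact
set of sensors for which \eqref{claim} holds at every even height is left open,
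as is the case of unequal priors.

\end{document}
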